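# The Power and the Limits of Dynamic Programming Neighborhoods for the Metric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Ergun and Orlin described two ways to build exponentially large TSP neighborhoods that can be searched by dynamic programming: define the neighborhood recursively, or restrict the Held–Karp program to a subset of its states. We ask how long a locally optimal tour can be when distances are symmetric and satisfy the triangle inequality.

Our main result is an unconditional lower bound. For an absolute constant $\gamma>0$, every restriction to polynomially many states, chosen independently of the distances, has local optima that are $\Omega((\log n)^\gamma)$ times longer than optimal. The same holds for every distance-independent recursion of polynomial size whose partial solutions consist of boundedly many paths. For these recursions the bound is sharp up to the value of $\gamma$.

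We also prove that dynamic programming expansion can improve a neighborhood substantially. Local optima of the 3-exchange neighborhood can be a factor of order $n^{1/3}$ from optimal. Local optima of its expansion are always within a factor $\exp(O(\sqrt{\log n\log\log n}))$.

**Subject classifications:** Traveling salesman: quality of local optima. Heuristics: very large scale neighborhood search. Dynamic programming: lower bounds for restricted state spaces.

## Section 1. Introduction

A local search algorithm stops at the first solution that has no better neighbor. The reason to search a very large neighborhood is the hope that this happens only at good solutions. For the traveling salesman problem (TSP), many exponentially large neighborhoods can be searched in polynomial time; see Ahuja et al. (2002) and Deĭneko and Woeginger (2000). Their theory has dealt mostly with size and search time, and much less with the length of the tours at which the search stops.

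Ergun and Orlin (2003) organized many of these neighborhoods into two frameworks. One consists of recursively defined neighborhoods, such as pyramidal tours, twisted sequences and dynasearch. Bompadre and Orlin (2005) extended it using grammars. The other consists of restrictions of the dynamic program of Held and Karp (1962) to arbitrary sets of states, and it includes the neighborhood of Balas and Simonetti (2001).

The second framework also gives an operation on neighborhoods. The *dynamic programming expansion* of a neighborhood consists of all tours that can be assembled from the states its tours pass through. Ergun and Orlin left open whether this operation is a useful method or only a curiosity.

We measure a neighborhood by its *locality gap*, the worst ratio between a locally optimal tour and an optimal tour in a metric instance. Our results are as follows.

1. No polynomial restriction of the Held–Karp program has a constant locality gap. Neither does any polynomial recursion on boundedly many paths. The gap is $\Omega((\log n)^\gamma)$ even if $n^{(\log n)^\gamma}$ states are allowed (Theorem 1).
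2. The expansion of the 3-exchange neighborhood has locality gap $n^{o(1)}$ (Theorem 2). Thus one expansion does more, asymptotically, than passing from 3-exchanges to $k$-exchanges for any fixed $k$.

As a complement, we check that a recursion on three paths has a polylogarithmic gap (Theorem 3). The best gap of a polynomial recursion on boundedly many paths is therefore $(\log n)^{\Theta(1)}$.

The closest earlier work concerns $k$-exchanges. Chandra, Karloff and Tovey (1999) used Euler tours of graphs of large girth to prove a gap of $\Omega(n^{1/2k})$. Zhong (2021) proved an upper bound of $O(n^{1/k})$ for fixed $k$, and showed that it is tight for $k=3$. We borrow the Euler tour idea from the first paper, and the reduction to an extremal graph problem from the second. Large girth excludes only moves that change few edges. A dynamic program may change any number of edges, and its states may be arbitrary sets of cities, so most of our work lies elsewhere.

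Papadimitriou and Steiglitz (1977) proved that efficiently searchable neighborhoods have arbitrarily bad local optima unless P = NP. Their result needs distances that violate the triangle inequality. Jerrum and Snir (1982) and Bompadre (2012) proved lower bounds for dynamic programs that solve the TSP exactly. Our lower bound concerns a much easier task: improving, by any amount, a tour that is far from optimal.

Section 2 gives definitions. Sections 3 and 4 prove the lower bound. Sections 5 and 6 prove the upper bounds, and Section 7 concludes.

## Section 2. Definitions and Background

### Tours and Neighborhoods

The cities are $1,\dots,n$. The distance $c$ is symmetric and satisfies the triangle inequality, and OPT is the length of a shortest tour. We write $[i,j]$ for $\langle i,\dots,j\rangle$, $Rev$ for reversal, and ★ for concatenation.

A *neighborhood* $N$ is a set of tours that depends on $n$ but not on $c$. Its members are the neighbors of $T=\langle1,\dots,n\rangle$. The neighbors of any other tour are obtained by relabeling. The *locality gap* of $N$ is the supremum of $c(T)/\mathrm{OPT}$ over all metrics in which no member of $N$ is shorter than $T$.

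We may allow zero distances. Adding a small constant to all distances between distinct cities removes them and does not affect comparisons between tours.

### Dynamic Programming Neighborhoods

We call $N$ an *$(M,w)$-neighborhood* if there is a family $\mathcal F$ of at most $M$ sets of cities with the following property. Every $\sigma\in N$ has a rooted binary tree, whose leaves are the cities, such that the set of leaves below any node belongs to $\mathcal F$ and is left by at most $2w$ edges of $\sigma$.

The tree records how a recursion assembles $\sigma$, and each partial solution consists of at most $w$ paths. The recursions of Ergun and Orlin have $w=1$. So does any context-free grammar for tours, because a useful nonterminal always derives orderings of one fixed set of cities.

A *Held–Karp state* of a tour starting at city 1 is a pair $(S,j)$, where $S$ is the set of cities in an initial subsequence and $j$ is its last city. The *restriction* to a set $V$ of states consists of the tours all of whose states lie in $V$. It is a $(|V|+n,1)$-neighborhood. The *expansion* of $N$ is the restriction to the states of the tours in $N$. If $|N|$ is polynomial, the best tour in the expansion can be found in polynomial time (Ergun and Orlin 2003, Proposition 5).

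Let $\mathcal Y$ be the family of all sets $S\setminus(S'\cup S'')$ with $S,S',S''\in\mathcal F\cup\{\varnothing\}$. The lower bound uses only the following consequence of the definition.

**Lemma 1.** Let $\sigma\in N$, give $k$ cities weight 1 and the others weight 0, and let $\kappa\ge1$. The cities can be partitioned into $O(1+k/\kappa)$ sets of $\mathcal Y$, called *chunks*, each of weight at most $2\kappa$ and each left by at most $6w$ edges of $\sigma$.

**Proof.** Work upward in the tree of $\sigma$. Mark a node when the cities below it, and not below an earlier mark, have weight at least $\kappa$. This weight is at most $2\kappa$. Then mark the root and the lowest common ancestor of every two marks. There are $O(1+k/\kappa)$ marks.

Assign each city to its nearest marked ancestor. Below each child of a marked node there is at most one highest mark. Each chunk therefore has the form $S\setminus(S'\cup S'')$, with sets taken from the tree. ♦

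## Section 3. A Random Instance

**Theorem 1.** There is a constant $\gamma>0$ such that the following holds for all large $n$. Let $d=\lceil(\log n)^\gamma\rceil$. Every $(M,w)$-neighborhood with $M\le n^d$ and $w\le d$ has locality gap at least $d/5$.

In our instance, $T$ is an Euler tour of a random graph of average degree about $2d$. Each visit to a vertex is a long interval of coincident cities, and the boundaries of these intervals are random too. A set in $\mathcal Y$ can locate few of the boundaries. We will show that a chunk covering a small part of $T$ then has almost nothing to gain, and that a shorter tour cannot be assembled from such chunks.

### Parameters

Put
$$q=d\lfloor n^{1/3}/d\rfloor,\qquad g=\Big\lfloor\frac{\log q}{1000\log d}\Big\rfloor,\qquad \theta=d^{-a}.$$
Section 4 supplies an absolute constant $B$. Lemma 4 then determines the constant $a$, and we set $\gamma=1/(10a+40)$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $a$ or $\gamma$. For large $n$,
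$$d^{5a+20}\le g,\qquad (48d)^{4g}\le q^{1/100},\qquad q=d^{O(g)},\qquad |\mathcal Y|\le q^{O(d)}.$$

### Stops

Let $\Lambda=\lfloor n/2q\rfloor\ge q^2/3$. For $i=1,\dots,q$, choose $b_i$ independently and uniformly from the cities $2\Lambda(i-1)+1,\dots,2\Lambda(i-1)+\Lambda$. *Stop* $i$ consists of the cities after $b_{i-1}$, up to and including $b_i$. Indices are cyclic, and every stop has more than $\Lambda$ cities. We write $e_i$ for an edge joining stops $i$ and $i+1$.

**Lemma 2.** The $b_i$ can be chosen so that, for every $Y\in\mathcal Y$, there are only $O(d)$ indices $i$ such that $b_i\in Y$ and $Y$ misses stop $i+1$.

**Proof.** At most one of the $\Lambda$ possible values of $b_i$ lies in $Y$ and is followed by $\Lambda$ cities outside $Y$. The probability of $y$ such indices is thus at most $(q/\Lambda)^y\le(3/q)^y$. Take $y$ to be a large multiple of $d$, and sum over $\mathcal Y$. ♦

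Fix such a choice. For $Y\in\mathcal Y$ we define the following.

- $E(Y)$ is the set of edges $e_i$ such that $b_i\in Y$ and $Y$ meets stop $i+1$. Disjoint sets $Y$ have disjoint sets $E(Y)$.
- $V(Y)$ is the set of stops incident with $E(Y)$.
- $Z(Y)$ is the set of stops incident with exactly one edge of $E(Y)$. These are the *ends* of $Y$.
- $Z^+(Y)$ is the set of stops within cyclic distance $g^2$ of an end. Its maximal intervals are the *zones* of $Y$.

We call $Y$ *tame* if $|Z(Y)|\le g^2$. We call it *thin* if $|E(Y)|\le\theta q$, and *thick* otherwise.

### Sites

Partition the stops uniformly at random into groups of size $d$. Let $G^*$ be the graph on the stops that contains the edges $e_i$ and a *twin edge* between every two stops of a group.

Consider a rooted forest in $G^*$. Deleting its twin edges leaves paths of consecutive stops, which we call *runs*. A run that does not contain a root is entered from above by a twin edge, at a stop that we call its *top*.

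A forest on $v$ nodes is specified by its roots, its tops and its shape. The shape is an ordered rooted forest with edges labeled $+1$, $-1$ or "twin", so there are at most $12^v$ shapes. For $v\le q/2$, a given acyclic set of $r$ twin edges on these nodes is present with probability at most $(2d/q)^r$, as one sees by revealing the groups of the stops one at a time. There are at most $q^r$ choices for the $r$ tops.

Suppose, then, that the roots are prescribed and that, for each shape, only a fraction $\pi$ of the $q^r$ vectors of tops is allowed. The expected number of forests on $v$ nodes is at most
$$(24d)^v\,\pi. \tag{1}$$
In particular, let $A$ be a fixed set of stops. The expected number of forests on $v$ nodes, with prescribed roots and at least $y$ non-root runs meeting $A$, is at most
$$(48d)^v\,(|A|/q)^y. \tag{2}$$
The additional factor $2^v$ selects, in each of $y$ runs, a node that must lie in $A$.

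Contracting the groups gives a multigraph with edges $e_1,\dots,e_q$. Whenever $e_i$ lies on a cycle of at most $g$ edges, move each of its two stops into a group of its own. We call the resulting groups *sites*, and let $G$ be the graph on the sites with edges $e_1,\dots,e_q$. Stops at the same site are still joined by twin edges of $G^*$.

**Lemma 3.** The graph $G$ has no cycle of at most $g$ edges. With probability $1-o(1)$ it has at most $q/d+\sqrt q$ sites.

**Proof.** A short cycle of $G$ was a closed trail before the groups were split, and hence a union of short cycles. Each of its stops is therefore alone at its site. Such a cycle must contain all $q$ edges, a contradiction.

A short cycle of the original multigraph gives a cycle of $G^*$ with $v\le2g$ nodes. Its twin edges are disjoint, and there is at least one. Delete one of them and count as in (1). The expected number of these cycles is at most $\sum_{v\le2g}q(24d)^v(2d/q)\le q^{1/100}$. Markov's inequality completes the proof. ♦

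Let dist denote distance in $G$. Cities in the same stop are at distance zero. Cities in different stops $i$ and $j$ are at distance
$$c=\begin{cases}\operatorname{dist}(i,j)+1/d&\text{if the stops are consecutive,}\\ \operatorname{dist}(i,j)+2/d&\text{otherwise.}\end{cases}$$
Both summands satisfy the triangle inequality. We have $c(T)=q+q/d$. Visiting the sites in depth-first order along a spanning tree of $G$ shows that $\mathrm{OPT}\le(4+o(1))q/d$. Hence $c(T)/\mathrm{OPT}\ge d/5$. It remains to show that $T$ is locally optimal.

### Configurations That Do Not Occur

Divide the stops into $H=d^{4a+12}$ intervals of nearly equal length, called *cells*. A *coloring* gives some of the cells colors from $\{0,1,\dots,H\}$, with each color covering at most $2\theta q$ stops. Two stops *agree* if they have the same color or if one of them has color 0.

**Lemma 4.** For every constant $B$ there is an integer $a$ such that the following hold with probability $1-o(1)$.

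(a) If $Y$ is tame, then every rooted tree of $G^*$ with at most $4g$ nodes has $O(d)$ non-root runs that meet $Z^+(Y)$.

(b) If $Y$ is tame, then only $O(d)$ of its zones contain an end that is within distance $g$, in $G$, of an end in another zone.

(c) Let $Y$ be thin, $dg\le y\le g^2$, and $|Z(Y)|\le Bdy$. No rooted forest of $G^*$ has at most $By$ nodes, at most $By/g$ roots outside $Z(Y)$, and at least $y/B$ non-root runs that meet $V(Y)$.

(d) For no coloring does a rooted tree of $G^*$ with at most $4g$ nodes contain a walk of at most $Bg$ steps that passes, in order, through distinct tops $t_1,\dots,t_{2y}$, where $y\ge g/B$ and $t_{2j-1}$ agrees with $t_{2j}$ for every $j$.

**Proof.** (a) We have $|Z^+(Y)|\le3g^4$. By (2), the expected number of trees with $y$ such runs is at most $q^2(3g^4/q)^y$. Take $y$ to be a large multiple of $d$, and sum over $\mathcal Y$.

(b) Suppose there are $y$ such zones, where $y$ is again a large multiple of $d$. Each gives a path of $G^*$ with at most $4g$ nodes. Take a spanning forest of the union of these paths, and root every component at an end.

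The forest has fewer than $g^2$ nodes, so no run contains ends from two zones. At least $y$ runs contain ends, and every component has at least two of these runs. At least $y/2$ of them are therefore non-root runs. By (2), the expected number of such forests is
$$O\big((g^2+1)^y\,q^{y/100}\,(g^2/q)^{y/2}\big)\le q^{-y/4}.$$
Sum over $\mathcal Y$.

In the last two parts, hidden constants may depend on $B$.

(c) There are $q^{O(d)}=d^{O(y)}$ choices of $Y$. There are $q^{O(y/g)}=d^{O(y)}$ choices of the roots outside $Z(Y)$. The other roots form a subset of size at most $By$ of a set of size at most $Bdy$, which gives $d^{O(y)}$ choices. By (2), the expected number of forests is at most $d^{O(y)}(2\theta)^{y/B}$. For large $a$ this is at most $d^{-y}$, and we sum over $y$.

(d) There are at most $(H+2)^H\le2^g$ colorings and $q$ roots. Since $G^*$ has degree at most $d+1$, a given shape has $d^{O(g)}$ choices of the walk and of the marked tops. Only an $O(\theta)$ fraction of all pairs of stops agree, and our pairs are disjoint. By (1), the expected number of configurations is at most $d^{O(g)}O(\theta)^{g/B}$, which is $o(1)$ for large $a$. ♦

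Fix a partition for which Lemmas 3 and 4 hold.

## Section 4. Local Optimality: Proof of Theorem 1

Suppose that $\sigma\in N$ and $c(\sigma)<c(T)$. We will find a configuration forbidden by Lemma 4.

### Decomposing the Move

Let $D(\sigma)$ be the length of $\sigma$ under dist, and put $\Gamma=q-D(\sigma)$. A *pass* is a maximal subpath of $\sigma$ inside one stop. Suppose that $\sigma$ has $q+r$ passes, and $r'$ edges between distinct non-consecutive stops. Then $c(\sigma)=D(\sigma)+(q+r+r')/d$, so $\Gamma>(r+r')/d$.

Call stop $i$ *regular* if it has one pass, and the two edges leaving that pass go to stops $i-1$ and $i+1$. Let $k$ be the number of passes in irregular stops. Stops with several passes contribute at most $2r$ to $k$. Any other irregular stop either meets one of the $r'$ edges or is next to a stop with several passes. Hence $k\le4(r+r')$, and
$$\Gamma>k/4d. \tag{3}$$

Give weight 1 to one city in each of these $k$ passes. Apply Lemma 1 with a value $\kappa\in[d,d^3g]$ to be chosen below. An edge $e_i$ is *lost* if it lies in $E(Y)$ for no chunk $Y$. By Lemma 2 there are $O(d)$ lost edges per chunk.

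For each chunk $Y$ and each stop in $V(Y)$, keep one city of $Y$ in that stop. A stop has at most two kept cities. Shortcut $\sigma$ to a tour $\sigma'$ of the kept cities. Then $D(\sigma')\le D(\sigma)$, and at most $6w$ edges of $\sigma'$ leave any chunk.

Regard each edge of $E(Y)$ as joining the corresponding kept cities of $Y$, and cancel those that also belong to $\sigma'$. We call the remaining edges of the sets $E(Y)$ *removed*, and the remaining edges of $\sigma'$ *added*. The *cost* of an added edge is its length under dist.

A pass that meets a chunk $Y$ either lies inside $Y$ or contains an edge leaving $Y$. So, with $O(\kappa)$ exceptions, every stop that meets $Y$ is regular and contained in $Y$, and the same is true of its two neighbors. Such a stop is not an end and meets no removed edge. Consequently,

> every chunk has $O(\kappa)$ ends and $O(\kappa)$ removed edges. In particular, every chunk is tame.

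A kept city of $Y$ meets equally many added and removed edges, unless its stop is an end of $Y$. In that case it meets one more added edge.

If an added edge inside $Y$ joins consecutive stops, then both stops are ends of $Y$. Make each such edge a trail by itself. Decompose the other added and removed edges into alternating closed trails, and alternating open trails that begin and finish with added edges. The kept city of each end is then the terminus of exactly one trail.

Replace each added edge by a shortest path in $G$. Every trail becomes a walk in $G$. Its *length* is its cost plus its number of removed edges. Its *loss* is its cost minus its number of removed edges. A lost edge is a walk of length 1 and loss $-1$. We need three facts.

**(F1)** The trails and lost edges have total loss $D(\sigma')-q\le-\Gamma$.

**(F2)** Every stop is a terminus of trails and lost edges an even number of times. Indeed, the number of chunks of which it is an end has the parity of the number of its two edges that are not lost.

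**(F3)** A closed walk made from parts of these walks, each used once, has more than $g$ distinct edges if its loss is negative. Otherwise it lies in a tree and traverses each edge an even number of times. No $e_i$ is removed or lost twice, so each traversal counted negatively is offset by one counted positively.

Call an added edge *cheap* if its cost is at most 1.

### Large Moves

Suppose that $k\ge d^{a+5}g$, and take $\kappa=d^3g$. Cut the trails by deleting the added edges between chunks, together with the removed edges next to them. Each remaining trail lies in one chunk, and is closed or begins and finishes with an added edge. In a chunk $Y$, all but $O(d)$ of the open trails have a terminus in $Z(Y)$.

The lost edges and the removed edges just deleted number $O(dk/\kappa)$. There are at most $1/\theta$ thick chunks, and they contain $O(\kappa/\theta)=O(k/d^2)$ removed edges. By (3) and (F1), the trails in thin chunks have total loss $-\Omega(k/d)$. Some thin chunk $Y$ therefore has trails of total loss $-\Omega(\kappa/d)$.

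Keep only the trails of negative loss in $Y$, and let $y$ be their number of added edges. Then $y=\Omega(\kappa/d)$ and $y=O(\kappa)$. These trails have at most $y$ removed edges, so their cost is less than $y$. More than $y/2$ of their added edges are thus cheap, and none joins consecutive stops. Choose a matching of at least $y/6$ cheap edges.

We claim that $G^*$ has $\Omega(y)$ node-disjoint paths, each joining two endpoints of the matching and each containing a twin edge. Suppose that at least half of the matching edges have an endpoint that shares its site with another endpoint. Then we pair up such endpoints by twin edges. Otherwise we take the paths that realize the remaining matching edges, since these paths use disjoint sets of sites.

The trails and these paths form a subgraph of $G^*$ with $O(y)$ nodes. Extend the paths to a spanning forest of it. With $O(d)$ exceptions, each component contains an end of $Y$ or a closed trail. In the second case it has more than $g$ nodes, by (F3). We can therefore root the forest with $O(d+y/g)=O(y/g)$ roots outside $Z(Y)$.

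Contract the runs. The chosen paths become nontrivial edge-disjoint paths in a forest, so they define an acyclic graph on the runs that meet $V(Y)$. Hence $\Omega(y)$ non-root runs meet $V(Y)$. Also $dg\le y\le g^2$ and $|Z(Y)|=O(dy)$. For a sufficiently large absolute constant $B$, this contradicts Lemma 4(c).

### Small Moves

Now suppose that $k<d^{a+5}g$, and take $\kappa=g/d^{a+1}$. There are $s=O(d^{2a+6})$ chunks. By (F1), the total length of all trails is $O(s\kappa)=O(d^{a+5}g)$.

These chunks are too small for a union bound over $\mathcal Y$ of the kind just used. We first replace them by a coloring, which has a much shorter description.

**Step 1: a coloring.** Call a zone of a chunk $Y$ *odd* if it contains an odd number of ends. Some trail has exactly one terminus among the kept cities of $Y$ at these ends. That trail leaves $Y$, or has length greater than $g$, or joins two zones as in Lemma 4(b). So each chunk has $O(d^{a+5})$ odd zones.

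Give color 0 to every cell that meets an odd zone of some chunk. There are $O(d^{3a+11})$ such cells, and they cover at most $\theta q$ stops. Give each thin chunk $Y$ its own color, used on the remaining cells in which $e_i\in E(Y)$ for more than half of the indices $i$. This color covers at most $2\theta q$ stops. We have a coloring, and

> if $Y$ is a thin chunk, every stop of $V(Y)\setminus Z^+(Y)$ has color 0 or the color of $Y$. (4)

To see this, consider a cell that meets no odd zone. Between any two of its stops outside $Z^+(Y)$ there is an even number of ends. Membership in $E(Y)$ is therefore constant on these stops, and they make up more than half of the cell.

**Step 2: a short walk of negative loss.** Discard the closed trails of length at most $g$. Their loss is nonnegative by (F3). Break an added edge into single steps of $G$, each of length and loss 1, if it

- joins different chunks or lies in a thick chunk,
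- joins consecutive stops, or
- costs more than $g/10$.

Call the removed edges next to these added edges *stray*, and call the lost edges stray as well. Declare $O(d^{a+5})$ further removed edges stray, so that the rest of the trails falls into open subtrails of length at most $g/4$. We call these subtrails *pieces*.

A piece lies in one thin chunk $Y$, and begins and finishes with an added edge. Each of its termini is at an end of $Y$ or at a stray edge. The number of stray edges is
$$O(sd+\kappa/\theta+d^{a+5})=o(g).$$

Discard each piece whose termini lie at the same site. Its loss is nonnegative by (F3). By (F2), the remaining pieces, single steps and stray edges can be joined into closed walks of $G$. One of these has negative loss, and hence length greater than $g$.

Divide this closed walk, without cutting any piece, into consecutive walks of length between $g/4$ and $g$. One of them, $W$, has negative loss. By Lemma 3, its edges form a tree of $G$.

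We lift this tree to a tree $F$ of $G^*$. The *items* of a piece are the stops of its kept cities. The nodes of $F$ are the stops of the edges of $W$ and the items of its pieces, so there are at most $4g$ nodes. Choose any node as the root.

The *center* of a site is the stop at which the edge from its parent site arrives. At the root site, the center is the root. The edges of $F$ are the edges of $W$, and twin edges from each center to the other nodes at its site. The tops of $F$ are exactly the nodes that are not centers.

**Step 3: many branches.** A *branch* of a piece $P$ is a non-root run whose top lies at a site visited by $P$ and is within 24 steps, along the run, of an item of $P$. Let $\beta(P)$ be the number of branches. A stop is an item of at most four pieces, so each run is a branch of $O(1)$ pieces.

Every cheap edge of $P$ has an endpoint within one step of the top of a branch:

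- If its cost is 0, one of its endpoints is not a center.
- If its cost is 1, let it join stop $i$ at the parent site to stop $j$ at the child site. If $j$ is not a center, it is a top. Otherwise $j$ is joined in $F$ to a consecutive stop $i'$ at the parent site. Since $i\ne i'$, one of these two is a top.

Thus $P$ has at most $6\beta(P)$ cheap edges. If $P$ has $y$ added edges, then it has $y-1$ removed edges and cost at least $2(y-6\beta(P))$. It follows that
$$\operatorname{length}(P)\le3\operatorname{loss}(P)+24\beta(P). \tag{5}$$

Call $P$ *active* if $\beta(P)\ge2$ or if a terminus of $P$ lies in one of its branches.

**Claim.** An inactive piece has loss at least 1.

**Proof of the Claim.** Suppose not. By (5), $P$ has length at most 24. Let $A$ be the run through the center of the highest site of $P$. Every other run that contains an item is then a branch. So the items lie in $A$ and at most one other run $A'$, and both termini lie in $A$.

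Consider any subtrail of $P$ that begins and finishes with added edges and has both termini in $A$. We show by induction that its loss is nonnegative, and positive if its termini are at different sites. This proves the Claim, because the termini of $P$ are at different sites.

If the termini are at the same site, apply (F3). Otherwise suppose that the loss is at most 0. The tree path between the termini is part of $A$. Each edge on this path is traversed an odd number of times, and contributes either $-1$ or at least 1 to the loss. Each other edge contributes at least 0. Hence some edge $e$ of the path is removed and is not traversed in any other way.

Deleting $e$ leaves two shorter subtrails of the same kind, on opposite sides of $e$ in the tree. The run $A'$ lies on only one side, so one subtrail has all its items in $A$. Its added edges join non-consecutive stops of one run, and so cost at least 2 each. Its loss is therefore at least 2. The other subtrail has nonnegative loss by induction. The total loss is at least $2-1+0=1$, a contradiction. This proves the Claim.

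By (5) and the Claim, inactive pieces satisfy $\operatorname{length}\le27\operatorname{loss}$. So do single steps. Every piece has loss at least $-8\beta$ by (5), and hence satisfies $\operatorname{length}\le27\operatorname{loss}+216\beta$. Summing over $W$, which has negative loss and $o(g)$ stray edges, gives
$$g/4\le216\sum_{P\text{ active}}\beta(P)+o(g).$$
The sum on the right is therefore $\Omega(g)$.

**Step 4: agreeing pairs.** Let $P$ be a piece in a chunk $Y$. Call a branch of $P$ *exceptional* if it meets $Z^+(Y)$ or contains a terminus of $P$. Lemma 4(a) and the bound on stray edges show that, over all pieces, there are $O(sd)+o(g)=o(g)$ exceptional branches.

A branch that is not exceptional contains a stop of $V(Y)$ and avoids $Z^+(Y)$. It therefore lies entirely in $V(Y)\setminus Z^+(Y)$. By (4), the tops of any two such branches of $P$ agree.

An active piece without exceptional branches has $\beta\ge2$. So we can pair the non-exceptional branches within each piece and obtain $\Omega(g)$ pairs in all. We pair them consecutively, in the order in which the piece first visits the sites of their tops. Each run belongs to $O(1)$ pairs, so $\Omega(g)$ of the pairs can be chosen disjoint.

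Follow $W$ in $F$, making a detour of bounded length to each chosen top. The result is a walk of $O(g)$ steps through $\Omega(g)$ disjoint agreeing pairs of tops. For a sufficiently large absolute constant $B$, this contradicts Lemma 4(d).

Both cases are impossible. Hence $T$ is locally optimal, and Theorem 1 is proved. ♦

## Section 5. The Dynamic Programming Expansion of the 3-Exchange Neighborhood

A 3-exchange replaces at most three edges of the tour. Compounding exchanges on separated intervals gives no better local optima, because their gains add. The expansion also contains compounds in which consecutive exchanges share a deleted edge, and these behave differently.

Call a tour a *compound* if it has the form
$$[1,p_1]\ ★\ W_1\ ★\ \cdots\ ★\ W_{m-1}\ ★\ [p_m+1,n],\qquad 1\le p_1<\dots<p_m<n,$$
where $W_i$ arranges $[p_i+1,p_{i+1}]$ as at most two intervals, each possibly reversed. Rearranging one such interval alone is a 3-exchange, and every state of a compound is a state of one of these exchanges or of $T$. So all compounds belong to the expansion.

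**Theorem 2.** The expansion of the 3-exchange neighborhood has locality gap at most $\exp(O(\sqrt{\log n\log\log n}))$.

### Reduction to an Ordered Graph

Fix $\varepsilon\in(0,1)$. The edge $(n,1)$ and the edges of $T$ shorter than $\mathrm{OPT}/n$ have total length at most $2\,\mathrm{OPT}$. Divide the other edges into $O(\varepsilon^{-1}\log n)$ classes, each with lengths in a range $[\lambda,(1+\varepsilon)\lambda]$.

For a given class, cut an optimal tour into $O(\mathrm{OPT}/\varepsilon\lambda)$ clusters of diameter at most $\varepsilon\lambda$. The *class graph* is a bipartite multigraph with a *tail vertex* and a *head vertex* for each cluster. A class edge $(i,i+1)$ joins the tail vertex of the cluster of $i$ to the head vertex of the cluster of $i+1$. Edges are ordered as on $T$, and isolated vertices are deleted.

If every class graph has at most $\rho$ edges per vertex, where $\rho\ge1$, then
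$$c(T)=O(\rho\,\varepsilon^{-2}\log n)\,\mathrm{OPT}. \tag{6}$$

An *arc* is a pair $(e,f)$ of class edges with the same head vertex, where $e$ precedes $f$. It leads from the tail vertex of $e$ to the tail vertex of $f$. A *chain* is a sequence of arcs, each starting where the previous one ends.

**Lemma 5.** Let $I_1,\dots,I_h$ be disjoint intervals of class edges in increasing order, with $1\le h\le1/(4\varepsilon)$. Suppose that two chains of $h$ arcs have the same start and the same finish. Suppose also that, for each $j$, their $j$th arcs lie in $I_j$ and have different first edges. Then some compound is shorter than $T$.

**Proof.** Traverse an arc $(e,f)$ by crossing $e$ forward, hopping within a cluster, and crossing $f$ backward. The two chains then form a closed route with $4h$ edge traversals and $4h$ hops.

Say that a chain *leads* in $I_j$ if the first edge of its $j$th arc is the earlier of the two. Select edges as follows.

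- If $j<h$ and the same chain leads in $I_j$ and $I_{j+1}$, select both first edges as *cuts*.
- If $j<h$ and the leader changes, select the first edge of the leader in $I_j$ as a cut, and its second edge as a *pivot*.
- In $I_h$, select as cuts both first edges and the second edge of the chain that does not lead.

Let the cuts be $(p_i,p_i+1)$ with $p_1<\dots<p_m$. The first $m-1$ cuts belong alternately to the two chains. If cut $i$ is followed by a pivot $(r,r+1)$, put
$$W_i=Rev[r+1,p_{i+1}]\ ★\ [p_i+1,r].$$
Otherwise put $W_i=Rev[p_i+1,p_{i+1}]$.

This compound deletes the $2h+1$ selected edges. Its new edges are the shortcuts of the parts into which the selected edges divide the route. These parts go

- from $p_1$ around the common start to $p_2$;
- for $i\le m-2$, from the last city of $W_i$ to $p_{i+2}$, along the chain of cut $i$ and, when $i=m-2$, around the common finish;
- from $r+1$ to $p_i+1$ at each pivot; and
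- from $p_{m-1}+1$ to $p_m+1$.

By the triangle inequality, the length changes by at most
$$(2h-1)(1+\varepsilon)\lambda+4h\varepsilon\lambda-(2h+1)\lambda\le(6h\varepsilon-2)\lambda<0.\qquad ♦$$

To find the two chains, we look for an interval that is much denser than each of its blocks. Arguments of this kind are used for ordered graphs by Korándi et al. (2017) and by Methuku and Tomon (2019).

**Proof of Theorem 2.** Put
$$K=\big\lceil\exp\sqrt{\log n\log\log n}\,\big\rceil,\qquad L=\lceil\log n/\log K\rceil+1,\qquad \varepsilon=\frac1{4L}.$$
Note that $K^L>n$. By (6), it suffices to find an improving compound whenever some class graph has more than $8LK^2(16L)^L$ edges per vertex.

For an interval $I$ of class edges, let $\rho(I)$ be the largest ratio of edges to vertices in a subgraph with edges in $I$. Start with the whole class, and divide it into $K$ nearly equal intervals, called *blocks*. If a block $I'$ has $\rho(I')>\rho(I)/(16L)$, replace $I$ by $I'$ and repeat. Fewer than $L$ replacements would reach a single edge. So the process stops at an interval $I$ with $\rho=\rho(I)\ge8LK^2$.

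Take a subgraph on $I$ with $v$ vertices and $\rho v$ edges. Every subgraph within one block has a vertex of degree at most $\rho/(8L)$. By repeatedly deleting such vertices, assign each edge to one of its endpoints so that a vertex receives at most $\rho/(8L)$ edges from each block.

Reversing $T$ exchanges heads with tails and preserves the set of compounds. We may therefore assume that at least half of the edges are assigned to tail vertices. Let $A_0$ be the set of these edges.

For $i=1,\dots,L$, perform two deletions.

1. Obtain $C_i$ from $A_{i-1}$ by deleting the last edge at each head vertex in each block.
2. Obtain $A_i$ from $C_i$ by deleting the last $\lfloor\rho/(8L)\rfloor+K^2$ edges at each tail vertex, or all its edges if it has fewer.

At most $v(2LK^2+\rho/8)<\rho v/2$ edges are deleted, so $A_L$ is nonempty.

If $f\in A_i$, its tail vertex meets at least $K^2$ edges of $C_i$ in later blocks. Each of these forms an arc, within its own block, with the next edge of $A_{i-1}$ at its head vertex. Starting from one edge of $A_L$, we obtain at least $K^{2L}$ chains of $L$ arcs. There are at most $K^L$ sequences of blocks and at most $n$ finishes. Two of the chains therefore have the same blocks and the same finish.

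Take their parts from the first step at which they differ until they next meet at a tail vertex. These parts satisfy the hypotheses of Lemma 5. ♦

## Section 6. A Recursion with a Polylogarithmic Gap

A tour is pyramidal when exactly two of its edges leave each set $[1,i]$ with $i<n$. Let $N_6$ consist of the tours in which at most six edges leave each such set. Tours with bounded crossing numbers of this kind were studied, in a geometric setting, by Alkema, de Berg and Kisfaludi-Bak (2020).

The set $N_6$ is a $(2n,3)$-neighborhood. Its best tour can be found in polynomial time by adding the cities in order and recording the endpoints of at most three paths.

**Theorem 3.** The neighborhood $N_6$ has locality gap $O(\log^4n)$.

**Proof.** Put $L=\lceil\log_2n\rceil+2$ and $\varepsilon=1/(4L)$. By (6), it suffices to improve $T$ whenever some class graph has more than $2L$ edges per vertex.

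Delete the last two edges at every vertex, and do this $L$ times. Some edge survives. From one of its endpoints there are $2^L>2n$ trails of $L$ edges in increasing order, so two of them have the same finish.

Choose two distinct increasing trails with a common start and finish and the least total number of edges. They are edge-disjoint, since splitting at a common edge would give a smaller pair. Together they form a closed trail with $2h\le2L$ edges.

We now use the reconnection argument of Zhong (2021). Delete these $2h$ edges from $T$. Join consecutive edges of the closed trail, head to head or tail to tail, by $2h$ edges of length at most $\varepsilon\lambda$. Every resulting cycle contains at least two new edges, because a segment of $T$ runs from a head to a tail. So there are at most $h$ cycles.

Connect the cycles by adding two copies each of at most $h-1$ deleted edges. The result is a connected Eulerian multigraph, and the change in length is at most
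$$-2h\lambda+2(h-1)(1+\varepsilon)\lambda+2h\varepsilon\lambda<0.$$

Each set $[1,i]$ is left by the edge $(n,1)$ and by at most two copies of $(i,i+1)$. Since both trails are increasing, it is also left by at most three of the short new edges. Shortcutting an Euler tour increases neither its length nor these numbers. It therefore gives a shorter tour in $N_6$. ♦

## Section 7. Conclusions

We have examined the two methodologies of Ergun and Orlin through the quality of their local optima on metric instances.

1. Neither methodology gives a constant guarantee at polynomial size, however the states are chosen, provided that they are chosen independently of the distances.
2. Dynamic programming expansion is nevertheless useful in a provable sense. It reduces the locality gap of the 3-exchange neighborhood from order $n^{1/3}$ to $n^{o(1)}$.

These results concern the worst local optimum. They do not bound the number of iterations, and they do not describe a search that starts from a good tour. Theorem 1 does not cover neighborhoods outside the class defined in Section 2, such as those searched by general matching algorithms. The exponent $\gamma$ given by our proof is small.

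Several questions remain. For polynomial recursions on boundedly many paths, the best gap is a power of $\log n$ up to the value of the exponent, which we have not determined. For polynomial restrictions of the Held–Karp program, it lies between $(\log n)^\gamma$ and $\exp(O(\sqrt{\log n\log\log n}))$. We do not know whether the expansion of the $k$-exchange neighborhood has a polylogarithmic gap for some fixed $k$, or whether the expansion of the 2-exchange neighborhood already has gap $n^{o(1)}$.
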